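# CONTRACTED SMOOTHING: O(1/k²) CONVERGENCE FOR MAX-TYPE CONVEX MINIMIZATION WITH NOISY DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study first-order minimization of $f(x)=\max_{u\in Q_{\rm d}}u^T(Ax-b)$ over $Q_{\rm p}$, where both sets are compact and convex. Jensen, Østergaard and Jensen proved the rate $\mathcal O(1/\log k)$ for iterated smoothing. Later methods reach $\mathcal O(1/k)$, which is optimal for worst-case data. We show that noise in $b$ improves the exponent, whatever the matrix and the two sets. We give a deterministic method with linear memory whose duality gap is $\mathcal O(1/k)$ for every $b$ and $\mathcal O(1/k^2)$ for almost every $b$.

The constant is explicit. Let $R$ be the radius of $Q_{\rm p}$ and $w$ the Gaussian width of $Q_{\rm d}$. If $b$ contains white Gaussian noise of standard deviation $\sigma\le\|A\|R$, the expected number of iterations for a small accuracy $\epsilon$ is $\mathcal O\big(\|A\|R\sqrt{w/(\sigma\epsilon)}\big)$. The method needs $\|A\|$, $R$ and the diameter of $Q_{\rm d}$, but not $\sigma$, $w$ or $\epsilon$.

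***Index Terms*—** non-smooth convex optimization, smoothing techniques, first-order methods, smoothed analysis, Gaussian width.

## 1. INTRODUCTION

Many estimation problems in signal processing minimize a non-smooth function that is a maximum of affine functions. Nesterov's smoothing technique [2] solves them to accuracy $\epsilon$ in $\mathcal O(1/\epsilon)$ iterations, using a smoothness parameter fixed in advance. Jensen, Østergaard and Jensen [1] let this parameter decrease in every iteration. Their main result bounds the best objective error after $k$ iterations by $\mathcal O(1/\log k)$. On noisy images, however, they observed a complexity near $\mathcal O(1/\sqrt\epsilon)$.

Other schedules have since given the rates $\mathcal O(\log k/k)$ [4] and $\mathcal O(1/k)$ [5]. The latter cannot be improved in the worst case in high dimension [6]. Faster rates therefore rest on further properties of the instance. Decaying singular values or simplex geometry reduce the number of matrix products, if a low-rank model of the matrix is stored [7, 8]. Error bounds allow faster restart methods [9, 10, 11]. In particular, quadratic growth of a function gives complexity about $\epsilon^{-1/2}$ for minimizing that function [10]. From quadratic growth of the *dual* function, Wei et al. [12] obtain the *primal* complexity $\mathcal O(\epsilon^{-4/5}\log(1/\epsilon))$ for linearly constrained problems.

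The constants in such error bounds are usually unknown and can be arbitrarily bad. Quadratic growth does hold for almost every linear perturbation, by Alexandrov's theorem (see [13]), but that statement gives no constant. Quantitative results for random data are known in polyhedral cases, namely matrix games with a perturbed matrix [14] and random linear programs [15]. They give linear convergence with factors polynomial in the dimensions.

In this paper we allow arbitrary compact convex sets and an arbitrary matrix, and only the data vector is noisy. We first bound the dual growth constant in terms of the noise level and the Gaussian width of the dual set. We then give a method, *contracted smoothing*, that converts dual growth into a duality gap of order $1/k^2$ with no logarithmic loss. With Gaussian noise of level $\sigma\le\|A\|R$, and with probability at least $1-p$, its gap is

$$\mathcal O\left(\min\left\{\frac{\|A\|RD}{k},\ \frac{\|A\|^2R^2\,w}{p\,\sigma\,k^2}\right\}\right)$$

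for all $k$ beyond an absolute constant. Here $D$ is the diameter of the dual set. The first term holds for every $b$ and matches the known worst-case rate. The second term is the new result, and to our knowledge it is the first bound of this kind for general convex sets. Unlike [1], we need the primal set to be bounded, and our algorithm differs from theirs.

## 2. A SMOOTHING METHOD

Let $Q_{\rm p}\subset\mathbb R^n$ and $Q_{\rm d}\subset\mathbb R^m$ be nonempty, compact and convex. Put

$$\ell(x,u)=u^T(Ax-b),\qquad f(x)=\max_{u\in Q_{\rm d}}\ell(x,u),\qquad g(u)=\min_{x\in Q_{\rm p}}\ell(x,u).$$

By the minimax theorem, $f^*=\min_{Q_{\rm p}}f=\max_{Q_{\rm d}}g$. We seek a feasible pair with small duality gap $f(x)-g(u)$, which bounds $f(x)-f^*$. The form used in [1] is the case $b=0$. Conversely, $-b$ can be regarded as a column of $A$ that multiplies a coordinate fixed at one.

Unmarked norms are Euclidean or spectral, and $P_Q$ is the projection onto $Q$. Fix $x^{(0)}\in Q_{\rm p}$ and let

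$$R=\max_{x\in Q_{\rm p}}\|x-x^{(0)}\|,\qquad \Lambda=\|A\|R,\qquad D=\operatorname{diam}Q_{\rm d}.$$

We assume that $\|A\|$, $R$ and $D$ are positive and known.

For $\mu>0$ and a center $\hat u\in Q_{\rm d}$, define

$$\ell_\mu(x,u)=\ell(x,u)-\frac\mu2\|u-\hat u\|^2,\qquad f_{\mu,\hat u}(x)=\max_{u\in Q_{\rm d}}\ell_\mu(x,u).$$

Then

$$f(x)\le f_{\mu,\hat u}(x)+\mu D^2/2. \tag{1}$$

The maximizer is $\tilde u(x)=P_{Q_{\rm d}}(\hat u+(Ax-b)/\mu)$. The gradient of $f_{\mu,\hat u}$ is $A^T\tilde u(x)$, with Lipschitz constant $L_\mu=\|A\|^2/\mu$ [2]. We use the following accelerated method on a compact convex set $Q$. It is a standard one [2, 3].

> Algorithm: **Fast**$(Q,z_0,\hat u,\mu,k)$
>
> Given $z_0\in Q$, set $x_0=z_0$ and $u_0=\hat u$
>
> Repeat for $i=0,\dots,k-1$
>
> - $\tau_i=\frac{2}{i+2}$, $\quad y_i=(1-\tau_i)x_i+\tau_iz_i$, $\quad\tilde u_i=\tilde u(y_i)$
> - $z_{i+1}=P_Q\big(z_i-\frac{i+1}{2L_\mu}A^T\tilde u_i\big)$
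> - $x_{i+1}=(1-\tau_i)x_i+\tau_iz_{i+1}$, $\quad u_{i+1}=(1-\tau_i)u_i+\tau_i\tilde u_i$
>
> Return $(x_k,u_k)$

An *iteration* always means one pass through this loop. It uses one product with each of $A$ and $A^T$, and two projections.

**Lemma 1.** *If $\|x-z_0\|\le r$ for all $x\in Q$, and $k\ge1$, then*

$$f_{\mu,\hat u}(x_k)\le\min_{x\in Q}\ell(x,u_k)+\frac{2\|A\|^2r^2}{\mu k^2}. \tag{2}$$

*Proof.* Fix $x\in Q$. The linearization of $f_{\mu,\hat u}$ at $y_i$ is $\ell_\mu(\cdot,\tilde u_i)$, and $x_{i+1}-y_i=\tau_i(z_{i+1}-z_i)$. Since $\tau_i/2\le1/(i+1)$, smoothness gives

$$f_{\mu,\hat u}(x_{i+1})\le(1-\tau_i)f_{\mu,\hat u}(x_i)+\tau_i\Big[\ell_\mu(z_{i+1},\tilde u_i)+\frac{L_\mu}{i+1}\|z_{i+1}-z_i\|^2\Big].$$

The point $z_{i+1}$ minimizes the bracket over $Q$. By strong convexity, the bracket is at most

$$\ell_\mu(x,\tilde u_i)+\frac{L_\mu}{i+1}\big(\|x-z_i\|^2-\|x-z_{i+1}\|^2\big).$$

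Let $E_i=f_{\mu,\hat u}(x_i)-\ell_\mu(x,u_i)$. Concavity of $\ell_\mu(x,\cdot)$ yields

$$(i+1)(i+2)E_{i+1}\le i(i+1)E_i+2L_\mu\big(\|x-z_i\|^2-\|x-z_{i+1}\|^2\big).$$

Summing gives $k(k+1)E_k\le2L_\mu r^2$, and $\ell_\mu\le\ell$ gives (2). ∎

## 3. NOISE AND GROWTH

Let $L(b)$ be the smallest $t>0$ for which some maximizer $u^*$ of $g$ satisfies

$$\|u-u^*\|^2\le2t\,\big(f^*-g(u)\big)\quad\text{for all }u\in Q_{\rm d}. \tag{3}$$

Put $L(b)=\infty$ if there is no such $t$. We now show that noise makes $L(b)$ small.

The proof adapts the sliding-paraboloid argument behind the Alexandrov–Bakelman–Pucci estimate; see [16]. We compare densities along the contact map, which avoids factors that depend on the dimension. A discrete relative of the result is the isolation lemma of [17].

**Lemma 2.** *If $b$ has a continuous density $\varphi$, then for every $t>0$,*

$$\Pr\{L(b)\le t\}\ \ge\ \int_{\mathbb R^m}\min_{u\in Q_{\rm d}}\varphi(y-u/t)\,dy. \tag{4}$$

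*Proof.* Write $g(u)=g_0(u)-b^Tu$, where $g_0(u)=\min_{x\in Q_{\rm p}}u^TAx$ is continuous and does not depend on $b$. Let $G$ be the set of pairs $(y,v)$ such that $v$ maximizes

$$g_0(u)-y^Tu+\frac1{2t}\|u\|^2 \tag{5}$$

over $u\in Q_{\rm d}$. Since $Q_{\rm d}$ is compact, every $y\in\mathbb R^m$ occurs in some pair. Moreover, both $G$ and

$$\Gamma=\{y-v/t:(y,v)\in G\}$$

are closed.

If $b=y-v/t$, then (5) differs from $g(u)+\frac1{2t}\|u-v\|^2$ by a constant independent of $u$. Thus $(y,v)\in G$ if and only if

$$g(u)+\frac1{2t}\|u-v\|^2\le g(v)\quad\text{for all }u\in Q_{\rm d}.$$

This is (3) with $u^*=v$, so $\Gamma=\{b:L(b)\le t\}$.

Take two pairs $(y,v),(y',v')\in G$. Adding their optimality inequalities gives $(y-y')^T(v-v')\le0$. The corresponding points $b,b'\in\Gamma$ therefore satisfy

$$\|b-b'\|^2=\|y-y'\|^2-\frac2t(y-y')^T(v-v')+\frac1{t^2}\|v-v'\|^2\ge\|y-y'\|^2.$$

Hence $T(b)=y$ is a well-defined, 1-Lipschitz map of $\Gamma$ onto $\mathbb R^m$. Such a map does not increase Lebesgue measure.

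Let $\psi(y)$ be the integrand in (4), which is continuous. For $a>0$, the set $\{\psi>a\}$ is the image under $T$ of $\{b\in\Gamma:\psi(T(b))>a\}$. Comparing measures and integrating over $a$ gives $\int\psi\le\int_\Gamma\psi\circ T$. Finally, $\psi(T(b))\le\varphi(b)$, because $b=T(b)-v/t$ for some $v\in Q_{\rm d}$. So $\int\psi\le\int_\Gamma\varphi$. ∎

The Gaussian width of the dual set is

$$w=\mathbb E\max_{u\in Q_{\rm d}}\xi^Tu,\qquad\xi\sim\mathcal N(0,I).$$

Restricting the maximum to the two endpoints of a diameter shows that $D\le\sqrt{2\pi}\,w$.

**Corollary 3.** *Let $b=b_0+\sigma\xi$, with $b_0$ arbitrary and $\sigma>0$. For $t>0$ and $s=w/(\sigma t)$,*

$$\Pr\{L(b)>t\}\le1-e^{-s-\pi s^2}\le3s. \tag{6}$$

*In particular, $L(b)$ is finite for Lebesgue-almost every $b$.*

*Proof.* Translating $Q_{\rm d}$ changes neither $w$ nor the integral in (4). In evaluating that integral we may thus assume $0\in Q_{\rm d}$, so that $\|u\|\le D$ on $Q_{\rm d}$. Then $\varphi(y-u/t)\ge\varphi(y)e^{-H(y)}$ for all $u\in Q_{\rm d}$, where

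$$H(y)=\frac1{\sigma^2t}\max_{v\in Q_{\rm d}}(b_0-y)^Tv+\frac{D^2}{2\sigma^2t^2}.$$

The mean of $H$ under $\varphi$ is at most $s+\pi s^2$. Jensen's inequality gives the first bound in (6). The second is trivial for $s\ge1/3$, and otherwise follows from $s+\pi s^2\le3s$. For the last claim, let $t\to\infty$ and use that $\varphi$ is positive. ∎

The first bound in (6) is asymptotically exact. Its proof also covers $A=0$. With $A=0$, $Q_{\rm d}=[-1,1]^m$ and $b_0=0$, we have $L(b)=1/\min_i|b_i|$ and $w=m\sqrt{2/\pi}$. Hence $\Pr\{L(b)>t\}\sim w/(\sigma t)$ as $t\to\infty$.

## 4. CONTRACTED SMOOTHING

Dual growth lets us place the center $\hat u$ near $u^*$, by restarts as in [9, 10]. This alone does not make $f(x)-f^*$ small. To remove the smoothing error in (1) we must still decrease $\mu$, and that makes the bound (2) worse.

We compensate by contracting the feasible set towards the current point. Each time $\mu$ is halved, the radius $r$ is halved too, so $r^2/\mu$ in (2) *decreases*. Dual growth will show that the contraction loses little. Contracted feasible sets are used for another purpose in [18]. Stages of geometrically decreasing length appear in gradient-norm minimization [19].

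The following routine takes an accuracy $\bar\epsilon$ and a guess $t$ for $L(b)$.

> Algorithm: **Sweep**$(\bar\epsilon,t)$
>
> Set $\eta=\bar\epsilon/15$, $K=\Lambda\sqrt{8t/\eta}$ and $k_j=\lceil2^{-j/3}K\rceil$
>
> Let $J\ge0$ be the least integer with $D^2\le2^{J+4}t\eta$
>
> Choose $\hat u\in Q_{\rm d}$ and set $\bar x_{-1}=x^{(0)}$
>
> Repeat for $j=J,J-1,\dots,0$
>
> - replace $\hat u$ by the dual output of **Fast**$(Q_{\rm p},x^{(0)},\hat u,\frac1{4t},k_j)$
>
> Repeat for $j=0,1,\dots,J$
>
> - $\theta_j=2^{-j}$, $\quad\mu_j=\theta_j/(4t)$
> - $Q_j=(1-\theta_j)\bar x_{j-1}+\theta_jQ_{\rm p}$, $\quad\bar z_j=(1-\theta_j)\bar x_{j-1}+\theta_jx^{(0)}$
> - $(\bar x_j,\bar u_j)=$ **Fast**$(Q_j,\bar z_j,\hat u,\mu_j,k_j)$
>
> Return $(\bar x_J,\hat u)$

Each $Q_j$ is contained in $Q_{\rm p}$. A projection onto $Q_j$ costs one projection onto $Q_{\rm p}$.

**Lemma 4.** *(a) If $t\ge\min\{L(b),D^2/(2\eta)\}$, the pair returned by* **Sweep** *has duality gap at most $\bar\epsilon$.*

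*(b) If $t\ge D/\Lambda$ and $\bar\epsilon\le\Lambda D$, then* **Sweep** *uses at most $11K$ iterations.*

*Proof.* (a) For either value of the minimum, some maximizer $u^*$ of $g$ satisfies

$$\|u-u^*\|^2\le2t\,\big(f^*-g(u)+\eta\big)\quad\text{for all }u\in Q_{\rm d}. \tag{7}$$

*First loop.* We claim that $\|\hat u-u^*\|^2\le2^{j+4}t\eta$ at the start of step $j$. This holds for $j=J$ by the choice of $J$.

Assume it at step $j$, and let $(x,u)$ be the output of **Fast**. With $\mu=1/(4t)$,

$$f_{\mu,\hat u}(x)\ge\ell(x,u^*)-\frac1{8t}\|u^*-\hat u\|^2\ge f^*-2^{j+1}\eta.$$

The error term in (2) is $8t\Lambda^2/k_j^2\le2^{2j/3}\eta\le2^j\eta$. Hence $f^*-g(u)\le3\cdot2^j\eta$. Now (7) gives $\|u-u^*\|^2\le2^{j+3}t\eta$, which is the claim for the next step. After step $j=0$ we have

$$f^*-g(\hat u)\le3\eta,\qquad\|\hat u-u^*\|^2\le8t\eta. \tag{8}$$

*Second loop.* The center $\hat u$ is now fixed. Put $e_j=f_{\mu_j,\hat u}(\bar x_j)-f^*$ and $\gamma_j=f^*-g(\bar u_j)\ge0$.

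The set $Q_j$ lies within distance $\theta_jR$ of $\bar z_j$. The error term in (2) is therefore $8t\theta_j\Lambda^2/k_j^2\le2^{-j/3}\eta$. Since $\ell$ is affine in $x$,

$$\min_{x\in Q_j}\ell(x,\bar u_j)=(1-\theta_j)\ell(\bar x_{j-1},\bar u_j)+\theta_jg(\bar u_j).$$

Lemma 1 thus gives

$$e_j\le(1-\theta_j)\big(\ell(\bar x_{j-1},\bar u_j)-f^*\big)-\theta_j\gamma_j+2^{-j/3}\eta. \tag{9}$$

In particular, $e_0\le\eta$. For $j\ge1$, inequalities (7) and (8) give

$$\|\bar u_j-\hat u\|^2\le2\|\bar u_j-u^*\|^2+2\|\hat u-u^*\|^2\le4t(\gamma_j+5\eta).$$

Using the definition of $f_{\mu_{j-1},\hat u}$ and the identity $\mu_{j-1}/2=\theta_j/(4t)$, we obtain

$$\ell(\bar x_{j-1},\bar u_j)-f^*\le e_{j-1}+\frac{\mu_{j-1}}2\|\bar u_j-\hat u\|^2\le e_{j-1}+\theta_j(\gamma_j+5\eta).$$

Insert this in (9). The total coefficient of $\gamma_j$ is $-\theta_j^2\le0$, so

$$e_j\le(1-\theta_j)e_{j-1}+5\theta_j\eta+2^{-j/3}\eta.$$

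By induction, $e_j\le5\eta+\eta\sum_{i=0}^j2^{-i/3}\le10\eta$.

The choice of $J$ gives $\mu_JD^2/2\le2\eta$. By (1), $f(\bar x_J)\le f^*+12\eta$. Together with (8), the gap is at most $15\eta=\bar\epsilon$.

(b) The number of iterations is $2\sum_{j=0}^Jk_j\le2(5K+J+1)$. The hypotheses give

$$K^2\ge\frac{120\Lambda D}{\bar\epsilon}\ge120,\qquad\frac{D^2}{16t\eta}\le\frac{K^2}{128}.$$

If $J\ge1$, minimality of $J$ gives $2^{J-1}<K^2/128$. Then $K>8\cdot2^{J/2}\ge2(J+1)$. The inequality $K\ge2(J+1)$ also holds for $J=0$, and (b) follows. ∎

The duality gap can be computed, so $t$ need not be known in advance.

> Algorithm: **Contract**
>
> Set $\bar\epsilon=\Lambda D$ and $t=D/\Lambda$
>
> Repeat
>
> - $(x,u)=$ **Sweep**$(\bar\epsilon,t)$
> - **if** $f(x)-g(u)\le\bar\epsilon$ **then** accept $(x,u)$ and set $\bar\epsilon=\bar\epsilon/4$
> - **else** set $t=4t$

The method stores a constant number of vectors. The value of $K$ doubles in every round, so the first $k$ iterations involve only $\mathcal O(1+\log k)$ evaluations of $f$ and $g$.

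Let $N(\epsilon)$ be the number of iterations until a pair is accepted at a level $\bar\epsilon\le\epsilon$. That pair and all later accepted pairs have gap at most $\epsilon$. Put $L_+=\max\{L(b),D/\Lambda\}$.

**Theorem 5.** *Let $Q_{\rm p}$ and $Q_{\rm d}$ be compact and convex, with $\Lambda,D>0$.*

*(a) For every $b$ and every $0<\epsilon\le\Lambda D$,*

$$N(\epsilon)\le\min\left\{5280\,\frac{\Lambda D}{\epsilon},\ 1000\,\Lambda\sqrt{\frac{L_+}{\epsilon}}\right\}. \tag{10}$$

*In particular, $N(\epsilon)=\mathcal O(1/\sqrt\epsilon)$ for almost every $b$.*

*(b) Let $b=b_0+\sigma\xi$, with $\xi\sim\mathcal N(0,I)$, $b_0$ arbitrary and $0<\sigma\le\Lambda$. For $0<p<1$, with probability at least $1-p$,*

$$N(\epsilon)\le1750\,\Lambda\sqrt{\frac{w}{p\,\sigma\epsilon}}\quad\text{simultaneously for all }0<\epsilon\le\Lambda D.$$

*Moreover, for each such $\epsilon$,*

$$\mathbb E\,N(\epsilon)\le3500\,\Lambda\sqrt{\frac{w}{\sigma\epsilon}}.$$

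*Proof.* (a) Let $\bar\epsilon$ be the first level $4^{-i}\Lambda D$ that does not exceed $\epsilon$, so that $\bar\epsilon>\epsilon/4$. By Lemma 4(a), a round at this or an earlier level can fail only if

$$t<\min\{L(b),\,15D^2/(2\bar\epsilon)\}.$$

The initial value of $t$ is $D/\Lambda\le D^2/\bar\epsilon$. Hence a pair is eventually accepted at level $\bar\epsilon$, in a round with

$$t\le\min\{4L_+,\,30D^2/\bar\epsilon\}.$$

Since $K$ doubles in every round, Lemma 4(b) bounds the total number of iterations by $22K=22\Lambda\sqrt{120t/\bar\epsilon}$. Inserting the two bounds on $t$, and $\bar\epsilon>\epsilon/4$, gives (10). The last claim follows from Corollary 3.

(b) We have $D/\Lambda\le\sqrt{2\pi}\,w/\sigma\le3w/\sigma$. Corollary 3 therefore gives

$$\Pr\{L_+>t\}\le\min\{1,\,3w/(\sigma t)\}\quad\text{for all }t>0.$$

Take $t=3w/(p\sigma)$ in this bound and apply (10) to get the first claim. The second follows from (10) and

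$$\mathbb E\sqrt{L_+}\le\int_0^\infty\min\Big\{1,\frac{3w}{\sigma\tau^2}\Big\}\,d\tau=2\sqrt{3w/\sigma}.\qquad∎$$

Solving (10) for $\epsilon$ shows that after $k\ge5280$ iterations, the last accepted pair satisfies

$$f(x)-g(u)\le\min\left\{5280\,\frac{\Lambda D}{k},\ 10^6\,\frac{\Lambda^2L_+}{k^2}\right\}. \tag{11}$$

With $L_+\le3w/(p\sigma)$, this is the bound stated in the introduction. We have not tried to optimize the constants.

The order of (11) is optimal in terms of $L(b)$. To see this, we use Nemirovsky's lower bound [6], which provides an absolute constant $c>0$ with the following property. For any deterministic method making $k$ products with a matrix or its transpose, there is, in sufficiently high dimension, a system $A_0x=b'$ with $\|A_0\|\le1$ and a solution $\|x^*\|\le1$ on which the output has residual at least $c/k$.

Append a zero row to $A_0$ to form $A$, and put $b=(b',-1/t)$ with $t\ge2$. Let both sets be unit balls, with $x^{(0)}=0$. Then

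$$f(x)=\sqrt{\|A_0x-b'\|^2+t^{-2}},\qquad f^*=1/t,\qquad g(u)\le\ell(x^*,u)=u_m/t.$$

The last coordinate vector $u^*$ maximizes $g$, and $\|u-u^*\|^2\le2(1-u_m)$ on the unit ball. Thus $L(b)\le t$. On the other hand, the output satisfies

$$f(x)-f^*\ge\tfrac13\min\{c/k,\ c^2t/k^2\}.$$

## 5. EXAMPLES

This section evaluates the bounds for specific problems; we report no simulations. In terms of order, the Gaussian bound improves on $\Lambda D/\epsilon$ once $\epsilon$ is below $\sigma D^2/w$. Throughout, $\sigma\le\Lambda$.

### 5.1. Fitting Noisy Data

Consider minimizing a norm of $Ax-b$ over any compact convex set. Then $Q_{\rm d}$ is the unit ball of the dual norm, and Theorem 5(b) gives the following bounds.

| Loss | Width $w$ | Expected iterations |
|---|---|---|
| $\ell_\infty$-norm | at most $\sqrt{2\log(2m)}$ | $\mathcal O\big(\Lambda(\log 2m)^{1/4}/\sqrt{\sigma\epsilon}\big)$ |
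| spectral norm of a $d\times d$ residual | at most $2\sqrt d$ | $\mathcal O\big(\Lambda d^{1/4}/\sqrt{\sigma\epsilon}\big)$ |
| $\ell_1$-norm | $m\sqrt{2/\pi}$ | $\mathcal O\big(\Lambda\sqrt m/\sqrt{\sigma\epsilon}\big)$ |

The explicit dependence on the dimension can vanish altogether. Take the $\ell_\infty$-loss with Laplace noise, whose density is proportional to $\exp(-\|b-b_0\|_1/\sigma)$. For $\|u\|_1\le1$ we have $\varphi(y-u/t)\ge e^{-1/(\sigma t)}\varphi(y)$. Lemma 2 then gives

$$\Pr\{L(b)>t\}\le\frac1{\sigma t}.$$

Since also $D/\Lambda\le2/\sigma$, the proof of Theorem 5(b) gives $\mathbb E\,N(\epsilon)=\mathcal O(\Lambda/\sqrt{\sigma\epsilon})$ for all $m$ and $n$.

### 5.2. Denoising

In the denoising model of [1], $b=0$ and the noise moves the feasible set. Thus $Q_{\rm p}=\bar Q+e$ with $e\sim\mathcal N(0,\nu^2I)$. Translating $x$ gives our model on $\bar Q$ with $b=-Ae$.

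Suppose that $A$ has full row rank, with smallest singular value $s_{\min}$. Put $\sigma=\min\{\nu s_{\min},\Lambda\}$. Then $b$ has the law of $\sigma\xi$ plus an independent Gaussian vector. Conditioning on that vector, Theorem 5(b) applies to any compact convex $\bar Q$.

The discrete gradient in total variation denoising does not have full row rank. There the curvature of the constraint supplies the growth instead. Let the image have $M$ pixels and let $Q_{\rm p}=\{x:\|x-y\|\le\delta\}$. The set $Q_{\rm d}$ is a product of $M$ unit discs, and $\|A\|^2\le8$.

Assume $f^*>0$. Then $v=A^Tu^*\ne0$ for a dual solution $u^*$, and $x^*=y-\delta v/\|v\|$. Expanding $\|x-y\|^2\le\delta^2$ around $x^*$ gives

$$f(x)-f^*\ge v^T(x-x^*)\ge\frac{\|v\|}{2\delta}\|x-x^*\|^2\quad\text{for all }x\in Q_{\rm p}.$$

Now exchange the roles of $x$ and $u$, use the matrix $-A^T$, and start from $u=0$. The exchanged problem has the same duality gap. Its constants satisfy $\Lambda\le\sqrt{8M}$ and $L_+\le2\delta/\|v\|$. For $\epsilon$ in the range of Theorem 5(a),

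$$N(\epsilon)\le4000\sqrt{\frac{\delta}{\|v\|}\cdot\frac M\epsilon}.$$

This is the order observed in [1], in the per-pixel accuracy $\epsilon/M$. The same exponent is well known for the penalized form of this particular problem [20].

## 6. CONCLUSIONS

For max-type problems on compact convex sets, contracted smoothing has duality gap $\mathcal O(1/k)$ for all data and $\mathcal O(1/k^2)$ for almost all data. Under Gaussian noise, the constant in the faster rate is controlled by the noise level and the Gaussian width of the dual set. The tail bound on the growth constant is asymptotically exact, and the dependence of the rate on that constant is optimal up to an absolute factor. These two facts use different examples, so they do not show that the combined bound in Theorem 5(b) is optimal. That question remains open.
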